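# THE KANTOROVICH CONDITION FOR THE MIDPOINT METHOD IN HILBERT AND BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semilocal convergence of the midpoint method when only the first derivative is Lipschitz continuous. Let $L$ be the affine invariant Lipschitz constant, let $\eta$ bound the first Newton correction, and let the domain contain the closed ball of radius $2\eta$ about the starting point. In Hilbert spaces the method converges under the Kantorovich condition $L\eta\le 1/2$, and this constant is optimal. In arbitrary Banach spaces it converges if $L\eta\le 0.495$. The latter constant is within one percent of optimal and cannot be raised to $1/2$: the method can break down for a smooth map on $(\mathbb R^7,\|\cdot\|_1)$ with $L\eta<1/2$.

**MSC 2010.** 65J15, 65H10, 47J25, 49M15.

**Keywords.** Midpoint method, semilocal convergence, Kantorovich condition, majorizing sequence, Banach space, Hilbert space.

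## 1. INTRODUCTION

Let $\mathbf X,\mathbf Y$ be real Banach spaces, let $\mathbf D\subseteq\mathbf X$ be convex, and let $F:\mathbf D\to\mathbf Y$ be Fréchet differentiable. We seek a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by the midpoint method, which goes back to Traub [9]:

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=\tfrac12(x_n+y_n),\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n). \tag{1.2}$$

We write $\overline U(x,r)$ for the closed ball with center $x$ and radius $r$. For $x_0\in\mathbf D$, $\eta>0$ and $0<L_0\le L$, the **(A)** conditions are:

- (A₁) $F'(x_0)$ has a bounded inverse and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.
- (A₂) $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ for $x,y\in\mathbf D$.
- (A₃) $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$ for $x\in\mathbf D$.

One may always take $L_0=L$. By Kantorovich's theorem [6], if $L\eta\le1/2$ and $\overline U(x_0,2\eta)\subseteq\mathbf D$, then (1.1) has exactly one solution in this ball and Newton's method converges to it.

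The usual theory of (1.2), as in [1, 3, 5], needs a further hypothesis:

- (M) $F''$ exists and $\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le M\|x-y\|$ for $x,y\in\mathbf D$.

The two classical criteria, as quoted in [3], are

$$\eta\le\frac{4M+L^2-L\sqrt{L^2+2M}}{3M\,(L+\sqrt{L^2+2M})}\qquad\text{and}\qquad \eta\le\frac1{2\sqrt{L^2+7M/6}}. \tag{1.3}$$

Argyros and Khattri [3, Theorem 3.2] used (A₃) to obtain a finer majorizing sequence; see also [2]. Their sequence stays below $1/L_0$ only if $7L_0M\eta^3<24$. In all these criteria the admissible $\eta$ tends to zero as $M\to\infty$, although neither (1.2) nor Kantorovich's theorem involves $M$.

Ezquerro, Hernández and Salanova [4] treated (1.2) under milder differentiability assumptions by recurrence relations. For a different third-order scheme, the two-step Newton method with a frozen derivative, $L\eta\le1/2$ is known to suffice [8]. We know of no earlier result that decides whether it suffices for (1.2).

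The answer depends on the norm. Under the **(A)** conditions and $\overline U(x_0,2\eta)\subseteq\mathbf D$, we prove the following.

1. If $\mathbf X$ is a Hilbert space, (1.2) converges whenever $L\eta\le1/2$ (Theorem 3.5). The constant is optimal, and our error bounds are attained when $L\eta=1/2$.
2. In every Banach space, (1.2) converges whenever $L\eta\le0.495$. This is a special case of a finite test involving $L_0$, which can also hold when $L\eta>1/2$ (Theorem 3.2).
3. In Banach spaces $L\eta<1/2$ does not suffice, even for smooth maps satisfying (M) (Example 4.2).

Thus the best constant valid in all Banach spaces lies in $[0.495,\,0.5)$. We do not determine its exact value. In Theorems 3.2 and 3.5, condition (M) serves only to raise the order of convergence from two to three. Proposition 3.6 complements them with a criterion that exploits a small $M$ and holds whenever the majorizing sequence of [3] is well defined.

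The customary estimates, made as sharp as possible at each step, reach only $L\eta\le0.4402\ldots$ without (M) (Remark 3.7). We therefore compare the iterates with an auxiliary sequence in Banach spaces, and estimate the next Newton correction directly in Hilbert spaces.

Section 2 treats the scalar sequences. Section 3 contains the convergence theorems, and Section 4 the examples.

## 2. MAJORIZING SEQUENCES

Put $t_0=0$, $\rho_0=\eta$, $\sigma_0=0$. Step $n$ of our recursion is

$$
\begin{gathered}
b_n=1-L_0t_n,\qquad \nu_n=\frac{\rho_n}{b_n},\qquad \lambda_n=\frac{4\rho_n+L\nu_n^2}{8(b_n-L_0\nu_n/2)},\\
\mu_n=\frac{\sigma_n}2+\frac{L\sigma_n(2\nu_n+\sigma_n)}{4(b_n-L_0\sigma_n)},\qquad \zeta_n=\frac{\nu_n}2+\mu_n,\\
t_{n+1}=t_n+\frac{\nu_n}2+\lambda_n,\qquad \rho_{n+1}=\frac{L\lambda_n^2}2,\qquad \sigma_{n+1}=\frac{L(\zeta_n^2+2\lambda_n\mu_n+\mu_n^2)}{2(b_n-L_0\zeta_n)}.
\end{gathered}\tag{2.1}
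$$

We call the step *admissible* if its denominators are positive. Set

$$h_n=\frac{L\rho_n}{b_n^2},\qquad \kappa_n=\frac{L\sigma_n}{b_n},\qquad R=\sup_n\big(t_n+\max\{\sigma_n,\zeta_n\}\big).$$

For $0\le h\le1/2$ and $0\le\kappa\le2/5$ define

$$\lambda=\frac{h(4+h)}{4(2-h)},\qquad \beta=1-\frac h2-\lambda,\qquad \mu=\frac\kappa2+\frac{\kappa(2h+\kappa)}{4(1-\kappa)},\qquad \zeta=\frac h2+\mu,$$

$$T(h,\kappa)=\left(\frac{\lambda^2}{2\beta^2},\ \frac{\zeta^2+2\lambda\mu+\mu^2}{2(1-\zeta)\beta}\right).$$

On this rectangle $\beta\ge3/8$ and $\zeta<0.7$. Pairs will be compared componentwise.

The functions $\lambda,\mu,\zeta$ are nondecreasing and $\beta$ is nonincreasing, so $T$ is nondecreasing. If $P=(h,\kappa)$ is multiplied by $\theta\in[0,1]$, each of $\lambda,\mu,\zeta$ is multiplied by at most $\theta$. Hence

$$T(\theta P)\le\theta^2T(P). \tag{2.2}$$

Table 2.1 defines points $P_0,\dots,P_3$. The points are exact, and the other entries are rounded to four decimals.

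| $j$ | $P_j$ | $\lambda$ | $\beta$ | $\mu$ | $\zeta$ | $T(P_j)$ |
|---|---|---|---|---|---|---|
| 0 | (0.495, 0) | 0.3696 | 0.3829 | 0 | 0.2475 | (0.4659, 0.1063) |
| 1 | (0.466, 0.107) | 0.3392 | 0.4278 | 0.0846 | 0.3176 | (0.3142, 0.2834) |
| 2 | (0.315, 0.284) | 0.2017 | 0.6408 | 0.2326 | 0.3901 | (0.0495, 0.3840) |
| 3 | (0.05, 0.4) | 0.0260 | 0.9490 | 0.2833 | 0.3083 | (0.0004, 0.1448) |

*Table 2.1. Four values of the rational map $T$.*

Put $P_{3+k}=2^{1-2^k}P_3$ for $k\ge1$. Since $T(P_3)\le P_3/2$, the table and (2.2) give

$$T(P_j)\le P_{j+1}\quad\text{and}\quad\zeta(P_j)\le0.4\qquad\text{for all }j\ge0. \tag{2.3}$$

As in [3, Lemma 2.2], our test may be applied after finitely many steps.

**Lemma 2.1.** *Suppose that, for some $N,j\ge0$, the steps with $n<N$ are admissible, $b_N>0$, and*

$$(h_N,\kappa_N)\le P_j. \tag{2.4}$$

*Then all steps are admissible and $(h_{N+k},\kappa_{N+k})\le P_{j+k}$ for $k\ge0$. Moreover, $t_n$ increases to a limit $t^\star\le R$, the sequences $\rho_n$ and $\sigma_n$ tend to zero, and $L_0R<1$.*

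*Proof.* Assume $b_n>0$ and $(h_n,\kappa_n)\le P_i$, and evaluate $\lambda,\beta,\mu,\zeta$ at $(h_n,\kappa_n)$. We have $L\nu_n=h_nb_n$ and $L\sigma_n=\kappa_nb_n$. Since $L_0\le L$, substitution in (2.1) shows successively that the denominators are positive and that

$$
\begin{gathered}
L\lambda_n\le\lambda b_n,\qquad L\mu_n\le\mu b_n,\qquad L\zeta_n\le\zeta b_n,\\
b_{n+1}\ge\beta b_n,\qquad L\sigma_{n+1}\le\frac{\zeta^2+2\lambda\mu+\mu^2}{2(1-\zeta)}\,b_n.
\end{gathered}\tag{2.5}
$$

Thus $b_{n+1}>0$ and $(h_{n+1},\kappa_{n+1})\le T(h_n,\kappa_n)\le P_{i+1}$. Induction proves the first assertion.

It follows that $t_n$ increases and stays below $1/L_0$. Also $\rho_n\le h_n/L\to0$ and $\sigma_n\le\kappa_n/L\to0$. Since $1-\beta\le5h/4$ and $\sum h_n<\infty$, (2.5) gives $\inf b_n>0$. The number $b_n-L_0\max\{\sigma_n,\zeta_n\}$ is positive for $n<N$ and at least $0.6\,b_n$ for $n\ge N$. Hence $L_0R<1$. □

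**Lemma 2.2.** *If $L\eta\le0.495$, then (2.4) holds with $N=j=0$, and $R\le2\eta$.*

*Proof.* The first claim holds because $(h_0,\kappa_0)=(L\eta,0)$. By induction, every quantity in (2.1) except $b_n$ is nondecreasing in $L_0$ and $L$. To bound $R$ we may therefore assume $L_0=L=0.495/\eta$.

Equality then holds throughout (2.5). From $\beta^2-\lambda^2=1-2h$ we obtain the classical Kantorovich invariant

$$b_{n+1}^2-2L\rho_{n+1}=b_n^2-2L\rho_n=\dots=0.01.$$

So $b_n\ge0.1$, and $L(t_n+\max\{\sigma_n,\zeta_n\})\le1-0.6\,b_n\le0.94<2L\eta$. □

## 3. SEMI-LOCAL CONVERGENCE OF THE MIDPOINT METHOD

Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the iterates nor the hypotheses. We therefore assume $\mathbf Y=\mathbf X$ and $F'(x_0)=I$. For $a\in\mathbf D$ let

$$\ell_a(\xi)=F(a)+F'(a)(\xi-a),\qquad\xi\in\mathbf X.$$

Put $\omega(s)=Ls^2/4$. If (M) is assumed, put instead $\omega(s)=\min\{Ls^2/4,\ Ms^3/24\}$.

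**Lemma 3.1.** *Assume the **(A)** conditions. Let $a,a'\in\mathbf D$, $m=(a+a')/2$ and $\xi\in\mathbf X$. Then*

$$\|F(a')-\ell_a(a')\|\le\tfrac L2\|a'-a\|^2, \tag{3.1}$$

$$\|\ell_a(\xi)-\ell_{a'}(\xi)\|\le L\|a-a'\|\big(\|\xi-a'\|+\tfrac12\|a-a'\|\big), \tag{3.2}$$

$$\|F(a')-F(a)-F'(m)(a'-a)\|\le\omega(\|a'-a\|). \tag{3.3}$$

*If $L_0\|a-x_0\|<1$, then $F'(a)$ is invertible and*

$$\|F'(a)^{-1}\|\le(1-L_0\|a-x_0\|)^{-1}. \tag{3.4}$$

*Proof.* Estimate (3.1) is Taylor's inequality, and (3.4) is the Banach lemma. For (3.2), write the difference as $\ell_a(a')-F(a')+(F'(a)-F'(a'))(\xi-a')$.

With $u=a'-a$, the vector in (3.3) equals

$$\int_0^{1/2}\big[F'(m+tu)-2F'(m)+F'(m-tu)\big]u\,dt.$$

The bracket has norm at most $2Lt\|u\|$, and at most $Mt^2\|u\|^2$ under (M). Integration gives (3.3). □

Our result for Banach spaces is the following.

**Theorem 3.2.** *Assume the **(A)** conditions, the hypothesis of Lemma 2.1, and $\overline U(x_0,R)\subseteq\mathbf D$. The last two requirements hold, in particular, if*

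$$L\eta\le0.495\qquad\text{and}\qquad\overline U(x_0,2\eta)\subseteq\mathbf D.$$

*Then (1.2) is well defined, $x_n,z_n\in\overline U(x_0,R)$, and $x_n$ converges to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1). With $\varepsilon_n=\|x_n-x^\star\|$ and $B=(1-L_0R)^{-1}$,*

$$\varepsilon_n\le t^\star-t_n+\sigma_n, \tag{3.5}$$

$$\varepsilon_{n+1}\le B\,\omega(\varepsilon_n)+\tfrac14B^2L^2\varepsilon_n^3. \tag{3.6}$$

*The convergence is thus at least quadratic, and at least cubic under (M). No other solution $y^\star\in\mathbf D$ satisfies $L_0(t^\star+\|y^\star-x_0\|)<2$.*

*Proof.* Define an auxiliary sequence by $p_0=x_0$ and

$$\hat p_n=p_n-F'(p_n)^{-1}F(p_n),\qquad q_n=\tfrac12(p_n+\hat p_n),\qquad p_{n+1}=q_n-F'(q_n)^{-1}F(q_n).$$

It makes half a Newton step followed by a full one. We prove by induction that

$$\|p_n-x_0\|\le t_n,\qquad\|F(p_n)\|\le\rho_n,\qquad\|x_n-p_n\|\le\sigma_n. \tag{3.7}$$

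This holds for $n=0$. Assume it for some $n$. The distance bounds below place each of $p_n,q_n,p_{n+1},x_n,z_n$ in $\overline U(x_0,R)$, where (3.4) applies.

*The auxiliary step.* We have $\|\hat p_n-p_n\|\le\nu_n$, and so $\|q_n-p_n\|\le\nu_n/2$. Since $\ell_{p_n}(q_n)=F(p_n)/2$, (3.1) gives $\|F(q_n)\|\le\rho_n/2+L\nu_n^2/8$. By (3.4) and (3.1),

$$\|p_{n+1}-q_n\|\le\lambda_n,\qquad\|p_{n+1}-p_n\|\le t_{n+1}-t_n,\qquad\|F(p_{n+1})\|\le\rho_{n+1}. \tag{3.8}$$

*The midpoint.* Since $\ell_{x_n}(y_n)=\ell_{p_n}(\hat p_n)=0$,

$$F'(x_n)(\hat p_n-y_n)=\ell_{x_n}(\hat p_n)-\ell_{p_n}(\hat p_n).$$

By (3.2) and (3.4),

$$\|y_n-\hat p_n\|\le\frac{L\sigma_n(\nu_n+\sigma_n/2)}{b_n-L_0\sigma_n}=2\mu_n-\sigma_n.$$

The triangle inequality now yields

$$\|z_n-q_n\|\le\mu_n,\qquad\|z_n-p_n\|\le\zeta_n,\qquad\|z_n-x_n\|=\tfrac12\|y_n-x_n\|\le\zeta_n.$$

*The new iterate.* From (1.2) and $\ell_{q_n}(p_{n+1})=0$,

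$$F'(z_n)(p_{n+1}-x_{n+1})=\big[F(x_n)-\ell_{z_n}(x_n)\big]+\big[\ell_{z_n}(p_{n+1})-\ell_{q_n}(p_{n+1})\big].$$

By (3.1) and (3.2), the brackets have norms at most $L\zeta_n^2/2$ and $L\mu_n(\lambda_n+\mu_n/2)$. Also $\|F'(z_n)^{-1}\|\le(b_n-L_0\zeta_n)^{-1}$. Therefore $\|x_{n+1}-p_{n+1}\|\le\sigma_{n+1}$, which completes the induction.

*Convergence.* By (3.8), $p_n$ converges to a point $x^\star$ with $\|p_n-x^\star\|\le t^\star-t_n$. Lemma 2.1 and (3.7) give $F(x^\star)=0$, estimate (3.5), and $x_n\to x^\star$.

*Order.* The identity $F'(x_n)(x^\star-y_n)=\ell_{x_n}(x^\star)-F(x^\star)$ gives $\|y_n-x^\star\|\le BL\varepsilon_n^2/2$. For $m=(x_n+x^\star)/2$ we have $z_n-m=(y_n-x^\star)/2$ and

$$F'(z_n)(x_{n+1}-x^\star)=\big[F'(z_n)-F'(m)\big](x_n-x^\star)-\big[F(x_n)-F(x^\star)-F'(m)(x_n-x^\star)\big].$$

Now (A₂) and (3.3) give (3.6).

*Uniqueness.* Let $y^\star$ be a solution satisfying the stated inequality, and let $Q=\int_0^1F'(x^\star+t(y^\star-x^\star))\,dt$. Then $\|Q-I\|<1$ by (A₃), and $Q(y^\star-x^\star)=0$. Hence $y^\star=x^\star$. □

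In Hilbert spaces (3.2) can be sharpened. The next lemma is a vector-valued variant of the two-point inequality in the extension theorems of Wells [10] and Le Gruyer [7].

**Lemma 3.3.** *Let $\mathbf X$ be a Hilbert space and assume (A₂). Let $m=(a+a')/2$, $r\ge\|a-a'\|/2$ and $\overline U(m,r)\subseteq\mathbf D$. Then*

$$\|\ell_a(\xi)-\ell_{a'}(\xi)\|\le2Lr\max\{r,\|\xi-m\|\}\qquad\text{for all }\xi\in\mathbf X.$$

*Proof.* If $\|\xi-m\|\le r$, compare both linearizations with $F(\xi)$. By (3.1) and the parallelogram law, the left side is at most

$$\tfrac L2\big(\|\xi-a\|^2+\|\xi-a'\|^2\big)=L\big(\|\xi-m\|^2+\tfrac14\|a-a'\|^2\big)\le2Lr^2.$$

The affine map $\ell_a-\ell_{a'}$ has Lipschitz constant at most $2Lr$. For $\|\xi-m\|>r$ its norm at $\xi$ is therefore at most $2Lr^2+2Lr(\|\xi-m\|-r)=2Lr\|\xi-m\|$. □

**Lemma 3.4.** *Let $\mathbf X$ be a Hilbert space, $x_0=0$ and $\overline U(0,1)\subseteq\mathbf D$. Assume (A₁) and (A₂) with $L=1$ and $\eta=1/2$. Then $x_1$ and $y_1$ are well defined, and*

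$$\|x_1\|\le\tfrac23,\qquad\|F'(x_1)^{-1}\|\le3,\qquad\|y_1-x_1\|\le\tfrac16.$$

*Proof.* Write $z=z_0=-F(0)/2$ and $A=F'(z)$. Then $\|z\|\le1/4$ and $\|I-A\|\le1/4$. Put

$$d=x_1=2A^{-1}z,\qquad e=d-2z=(I-A)d,\qquad c=d-z=z+e.$$

We obtain $\|d\|\le2/3$, $\|e\|\le1/6$ and $\|c\|\le5/12$. By (3.4), $\|F'(d)^{-1}\|\le3$. It remains to bound $w=y_1-x_1$.

*Step 1: an identity.* Let $v=w+e/4$ and $\xi=v+z/2$. Then $y_1-\xi=\frac34d$, so $\ell_z(y_1)=\ell_z(\xi)+\frac32z$. Also $\ell_0(\xi)=v-\frac32z$ and $\ell_d(y_1)=0$. Consequently

$$v=\big[\ell_0(\xi)-\ell_z(\xi)\big]+\big[\ell_z(y_1)-\ell_d(y_1)\big].$$

Apply Lemma 3.3 to the first bracket with $r=1/8$, and to the second with $r=\|c\|/2$. Both balls lie in $\overline U(0,2/3)$. Since $\xi-z/2=v$ and $y_1-(z+d)/2=v+d/4$, we get

$$\|v\|\le\tfrac14\max\{\tfrac18,\|v\|\}+\|c\|\max\{\tfrac12\|c\|,\|v+d/4\|\}. \tag{3.9}$$

*Step 2: a ball containing $v$.* If $\|v\|\le1/8$, then $\|w\|\le\frac18+\frac1{24}=\frac16$, as required. So let $\|v\|>1/8$, and put $k=\frac43\|c\|\le\frac59$. Then (3.9) becomes

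$$\|v\|\le k\max\{\|c\|/2,\ \|v+d/4\|\}.$$

Since $k\|c\|/2\le25/216<1/8$, it follows that $\|v\|\le k\|v+d/4\|$. Squaring and completing the square gives

$$\|4(1-k^2)v-k^2d\|\le k\|d\|\le\tfrac23k. \tag{3.10}$$

*Step 3: the bound on $w$.* With $\theta=2k^2\in[0,1]$ we have

$$4(1-k^2)w=\big[4(1-k^2)v-k^2d\big]+g,\qquad g=\theta z-(1-\theta)e. \tag{3.11}$$

Expanding the inner products shows that

$$\|g\|^2=\theta\|z\|^2+(1-\theta)\|e\|^2-\theta(1-\theta)\|c\|^2.$$

As $12\|z\|\le3$, $12\|e\|\le2$ and $12\|c\|=9k$, this yields

$$144\|g\|^2\le4+10k^2-162k^4+324k^6.$$

The right side equals

$$64(1-k-k^2)^2-(5-9k)(12-4k-22k^2-14k^3+20k^4+36k^5).$$

On $[0,5/9]$ we have $4k+22k^2+14k^3<11.5$, so the subtracted product is nonnegative. Also $1-k-k^2>0$ there. Hence $\|g\|\le\frac23(1-k-k^2)$. By (3.10) and (3.11), $4(1-k^2)\|w\|\le\frac23(1-k^2)$, that is, $\|w\|\le1/6$. □

**Theorem 3.5.** *Let $\mathbf X$ be a Hilbert space. Assume the **(A)** conditions,*

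$$L\eta\le\tfrac12\qquad\text{and}\qquad\overline U(x_0,2\eta)\subseteq\mathbf D.$$

*Then (1.2) is well defined, all its points lie in $\overline U(x_0,2\eta)$, and $x_n$ converges to the unique solution $x^\star$ of (1.1) in this ball. For all $n\ge0$,*

$$\|y_n-x_n\|\le\frac{\eta}{3^n},\qquad\|x_{n+1}-x_n\|\le\frac{4\eta}{3^{n+1}},\qquad\|x_n-x^\star\|\le\frac{2\eta}{3^n}. \tag{3.12}$$

*If $L_0\eta<1/2$, then (3.6) holds with $B=(1-2L_0\eta)^{-1}$. The convergence is then at least quadratic, and at least cubic under (M).*

*Proof.* Put $\delta_n=2\eta/3^n$ and

$$G_n(\xi)=\delta_n^{-1}F'(x_n)^{-1}F(x_n+\delta_n\xi),\qquad\|\xi\|\le1.$$

We claim that $G_n$ is defined and satisfies the hypotheses of Lemma 3.4. For $n=0$ this follows from $L\delta_0\le1$.

Assume the claim for $n$. The method commutes with these affine changes, so Lemma 3.4 gives

$$\|x_{n+1}-x_n\|\le\tfrac23\delta_n,\qquad\|F'(x_{n+1})^{-1}F'(x_n)\|\le3,\qquad\|y_{n+1}-x_{n+1}\|\le\tfrac16\delta_n.$$

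By the first inequality, $\overline U(x_{n+1},\delta_{n+1})\subseteq\overline U(x_n,\delta_n)$. By the second, $G_{n+1}'$ has Lipschitz constant at most $3\delta_{n+1}/\delta_n=1$. By the third, $\|G_{n+1}(0)\|\le1/2$. Since $G_{n+1}'(0)=I$, the claim follows.

The nested balls shrink to a point $x^\star$, and (3.12) holds. As $F'$ is bounded on the first ball, $F(x_n)=F'(x_n)(x_n-y_n)\to0$, so $F(x^\star)=0$. Uniqueness is part of Kantorovich's theorem as recalled in Section 1. If $2L_0\eta<1$, the proof of (3.6) applies with $2\eta$ in place of $R$. □

When $M$ is known and small, the following elementary criterion is also available.

**Proposition 3.6.** *Assume the **(A)** conditions in a Banach space. Let $r_0=0$, $s_0=\eta$ and*

$$
\begin{aligned}
r_{n+1}&=s_n+\frac{L(s_n-r_n)^2}{2-L_0(r_n+s_n)},\\
s_{n+1}&=r_{n+1}+\frac{\frac L2(r_{n+1}-s_n)(r_{n+1}-r_n)+\omega(s_n-r_n)}{1-L_0r_{n+1}}.
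\end{aligned}\tag{3.13}
$$

*Suppose that all denominators are positive, so that $r_n$ increases to some $r^\star\le1/L_0$, and that $\overline U(x_0,r^\star)\subseteq\mathbf D$. Then (1.2) is well defined and converges to a solution $x^\star$, with $\|x_n-x^\star\|\le r^\star-r_n$.*

*Proof.* With $u=y_n-x_n$ and $e=x_{n+1}-y_n$, (1.2) gives $F'(z_n)e=(F'(x_n)-F'(z_n))u$ and

$$F(x_{n+1})=\big[F(y_n)-F(x_n)-F'(z_n)u\big]+\int_0^1\big[F'(y_n+te)-F'(z_n)\big]e\,dt.$$

Hence $\|F'(z_n)e\|\le\frac L2\|u\|^2$ and $\|F(x_{n+1})\|\le\omega(\|u\|)+\frac L2\|e\|(\|u\|+\|e\|)$. By (3.4) and induction, $\|y_n-x_n\|\le s_n-r_n$ and $\|x_{n+1}-y_n\|\le r_{n+1}-s_n$. So $x_n$ converges with the stated bound, and $F(x_n)=F'(x_n)(x_n-y_n)\to0$. □

**Remark 3.7.**

(1) The majorizing sequence of [3], as given by formulas (3.17) and (3.20) there, is (3.13) with $\omega(s)$ replaced by $7Ms^3/24$. The increments in (3.13) are monotone in $\omega$. So Proposition 3.6 applies whenever that sequence has positive denominators and its ball lies in $\mathbf D$, and the error bounds are no larger.

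(2) Let $L_0=L$ and $\omega(s)=Ls^2/4$. Under (3.13), the quantity $h=L(s_n-r_n)/(1-Lr_n)$ evolves by

$$h\mapsto\frac{h^2(4+h^2)}{4(2-3h)^2}.$$

The recursion is therefore admissible only up to the repelling fixed point $L\eta=0.4402\ldots$ Its bounds cannot be improved separately. On the line, the bound on $\|F'(x_1)^{-1}\|$ is attained by a quadratic. The bound on $\|F(x_1)\|$ is attained when $F''$ jumps from $-L$ to $L$ at $z_0$.

## 4. NUMERICAL EXAMPLES

**Example 4.1 (sharpness of Theorem 3.5).** Let $F(x)=x-x^2/2-\eta$ on $\mathbb R$ and $x_0=0$. Then $L_0=L=1$ and $M=0$. For $\eta>1/2$ there is no solution, so the constant $1/2$ cannot be increased. For $\eta=1/2$ we have $x_n=1-3^{-n}$ and $y_n=1-3^{-n}/2$, so equality holds throughout (3.12).

This example also explains why Remark 3.7 refers to the sequence of [3] and not to the explicit test in [3, Lemma 2.1]. As printed, that test accepts $\eta=0.51$ here. Its functions $h_1,h_2,h_3$ are negative on $(0,0.51]$, with values near $-0.54$, $-0.047$ and $-0.076$ at the right endpoint. The test therefore cannot guarantee convergence in its printed form.

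**Example 4.2 (the condition $L\eta<1/2$ is not sufficient in Banach spaces).** *There is a $C^\infty$ map on $\mathbf X=\mathbf D=(\mathbb R^7,\|\cdot\|_1)$ satisfying the **(A)** conditions and (M), with $L=1$ and $\eta<1/2$, for which $F'(z_5)$ is singular.*

*Construction.* Let $\gamma_0=0$ and

$$v_n=\frac{1+\gamma_n^2}{2(1-\gamma_n)},\qquad\gamma_{n+1}=1-\frac{4(1-\gamma_n)(1-v_n)}{(2-\gamma_n-v_n)(2-v_n)}.$$

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\gamma_n$ | 0 | 0.1111 | 0.1890 | 0.2654 | 0.3764 | 0.7255 |
| $v_n$ | 0.5 | 0.5694 | 0.6385 | 0.7286 | 0.9155 | 2.780 |

*Table 4.1. Rounded values of the rational numbers $\gamma_n$ and $v_n$.*

We use only that $0\le\gamma_n<1$ for $n\le5$, that $0<v_n<1$ for $n\le4$, and that $v_5>2$. Put $c_0=1$ and, for $n\le4$,

$$a_n=\tfrac12c_nv_n,\qquad\tau_n=\tfrac12(c_n+a_n),\qquad c_{n+1}=c_n-\tau_n=\tau_n-a_n=\tfrac14c_n(2-v_n)>0.$$

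Put $o_n=c_n\gamma_n$ for $n\le5$. For $n\le4$ let $\psi_n,\chi_n$ be the piecewise quadratic $C^1$ functions that vanish at $0$ together with their first derivatives, and satisfy

$$(\psi_n'',\chi_n'')=\begin{cases}(1,0)&\text{on }(-\infty,a_n),\\(0,1)&\text{on }(a_n,\tau_n),\\(0,-1)&\text{on }(\tau_n,\infty).\end{cases}$$

Let $\psi_5(t)=t^2/2$. For $\xi=(\xi_0,\dots,\xi_6)$ put $S(\xi)=\xi_0+\dots+\xi_5$. With a parameter $\vartheta\in[0,1]$, define

$$
\begin{aligned}
F_0(\xi)&=\xi_0-\psi_0(\xi_0)-\eta,\\
F_n(\xi)&=(1-\xi_0-\dots-\xi_{n-1})\xi_n-\psi_n(\xi_n)-\chi_{n-1}(\xi_{n-1}),\qquad1\le n\le5,\\
F_6(\xi)&=(1-\vartheta S(\xi))\,\xi_6.
\end{aligned}
$$

Take $x_0=0$. Then $F'(0)=I$ and $\|F(0)\|_1=\eta$. Since $|\psi_n''|+|\chi_n''|\le1$, every second partial derivative $\partial_i\partial_jF$ has $\ell_1$ norm at most one. Each column of $F'$ is thus 1-Lipschitz, and (A₂) holds with $L=1$.

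The Jacobian is lower triangular. At points with nonnegative coordinates, its diagonal entries are at least $1-S(\xi)$.

*The iterates for $\eta=1/2$ and $\vartheta=0$.* We claim that, for $0\le n\le5$,

$$
\begin{aligned}
x_n&=(\tau_0,\dots,\tau_{n-2},\ \tau_{n-1}+o_n,\ 0,\ 0,\dots,0),\\
z_n&=(\tau_0,\dots,\tau_{n-2},\ \tau_{n-1}+o_n/2,\ c_nv_n/2,\ 0,\dots,0),
\end{aligned}\tag{4.1}
$$

where entries with negative indices are omitted. At the points (4.1),

$$1-S(x_n)=c_n(1-\gamma_n),\qquad1-S(z_n)=\tfrac12c_n(2-\gamma_n-v_n). \tag{4.2}$$

So the Jacobian is invertible at these $x_n$ for $n\le5$, and at these $z_n$ for $n\le4$.

Assume that $x_n$ has the form (4.1), and solve the linear systems in (1.2) by forward substitution. For $j\le4$ and $t\ge a_j$,

$$F_j(\tau_0,\dots,\tau_{j-1},t,\dots)=(c_j-a_j)(t-\tau_j).$$

Hence both corrections vanish in the coordinates $j\le n-2$, and equal $-o_n$ in coordinate $n-1$.

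Write $\xi_{n-1}=\tau_{n-1}+s$ with $s\ge0$ (and $s=0$ if $n=0$), and $\xi_n=t$ (with $t\le a_n$ if $n\le4$). Then

$$F_n=(c_n-s)t-\tfrac12t^2-\tfrac12c_n^2-c_ns+\tfrac12s^2.$$

With the derivative taken at $(s,t)=(o_n,0)$, coordinate $n$ of $y_n$ is

$$\frac{c_n^2+o_n^2}{2(c_n-o_n)}=c_nv_n.$$

For $n\le4$, with the derivative taken at $(o_n/2,a_n)$, coordinate $n$ of $x_{n+1}$ is

$$c_n\frac{1-\gamma_nv_n}{2-\gamma_n-v_n}=c_n-c_{n+1}(1-\gamma_{n+1})=\tau_n+o_{n+1}.$$

For $j>n$ we have $F_j(x_n)=0$, and the off-diagonal entries of row $j$ of the Jacobian vanish at $x_n$ and $z_n$. These coordinates therefore remain zero. This proves (4.1).

*Perturbation.* By (4.2), $S(z_5)>1$, whereas $S<1$ at $x_0,z_0,\dots,z_4,x_5$. These finitely many points depend continuously on $\eta$, and on $\psi_n,\chi_n$ with respect to locally uniform $C^1$ convergence. So the strict inequalities and the invertibility of the earlier Jacobians survive two sufficiently small changes:

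- Decrease $\eta$ below $1/2$.
- Convolve each pair $(\psi_n'',\chi_n'')$ with a narrow, compactly supported smooth probability density, and integrate twice from $0$.

The bound $|\psi_n''|+|\chi_n''|\le1$ is preserved. The new map is smooth and has bounded third derivatives, so it satisfies (M).

Finally take $\vartheta=1/S(z_5)\in(0,1)$. The last diagonal entry $1-\vartheta S$ is positive at $x_0,z_0,\dots,z_4,x_5$, and the points up to $z_5$ do not change. At $z_5$ this entry vanishes. Hence $F'(z_5)$ is singular, and (1.2) does not define $x_6$. □

**Example 4.3 (use of $L_0$).** As in [3, Example 4.1], let $F(x)=x^8-0.79$, $x_0=1$ and $\mathbf D=[0.79,1.21]$. We may take $\eta=0.02625$, $L=21.97$ and $L_0=13.33$, so that $L\eta>0.57$. Step $0$ of (2.1) is admissible and gives

$$b_1\approx0.582,\qquad(h_1,\kappa_1)\approx(0.236,\,0.087)\le P_2.$$

Thus (2.4) holds with $N=1$, and $R<1/L_0<0.21$. Theorem 3.2 applies without any estimate of $M$.

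**Example 4.4 (no second derivative).** On $C[0,1]$ with the maximum norm, consider the Hammerstein operator

$$[F(x)](s)=x(s)-f(s)-\int_0^1K(s,t)\,x(t)|x(t)|\,dt,\qquad K(s,t)=\min\{s,t\}-st,$$

with $x_0=0$. Its derivative is

$$[F'(x)y](s)=y(s)-2\int_0^1K(s,t)\,|x(t)|\,y(t)\,dt.$$

The operator is not twice differentiable at $x_0$, so neither (1.3) nor [3, Theorem 3.2] applies. Since $\max_s\int_0^1K(s,t)\,dt=1/8$, the **(A)** conditions hold with $L_0=L=1/4$ and $\eta=\|f\|$. Theorem 3.2 gives at least quadratic convergence for every $f$ with $0<\|f\|\le1.98$.
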